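# Phantom Floquet Combs: Spurious Multipliers ±1 from Truncated Hankel-DMD of Finely Sampled, Noise-Driven Scalar Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** On noise-free data from a linear system of period $T$, sampled $p$ times per period, Hankel dynamic mode decomposition (Hankel-DMD) returns a comb of eigenvalues whose $p$-th powers are Floquet multipliers. We ask whether such a comb can arise when nothing is periodic. We consider one real output of a stable linear system, constant or periodic, driven by white noise that first enters the $q$-th derivative of the output. The window holds $p$ samples and spans the time $T$, and the truncation rank is $r$. The record length, then $p$, then $r$ tend to infinity. In this regime Hankel-DMD always returns a comb: every growth rate is zero, and all but $o(r)$ of the frequency gaps approach $2\pi/T$. The lowest frequencies converge, along even and along odd ranks, to the roots of two characteristic equations. The apparent multiplier of the $k$-th tooth is $(-1)^{r+q+1}+O(1/k+k^3r^{-1}\log r)$, whatever the true multipliers. At even rank, a damped oscillator with constant coefficients thus displays the multiplier $-1$ that marks the onset of parametric resonance. The proof uses an exact identity that turns rank truncation into a diagonal filter. For a scalar equation of order $q$, the ensemble Floquet decomposition of the same data converges to the true multipliers.

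## 1. Introduction

The stability of a time-periodic linear system is decided by its Floquet multipliers. When the equations are unknown, the multipliers must be estimated from measurements, and dynamic mode decomposition (DMD) [2] and its delay-embedded form, Hankel-DMD [3], are natural tools.

Quinlan [1] has determined what they return for exact data. Stack the $p$ samples of one period into a column. If successive columns are one sample apart, DMD returns for each multiplier a *comb* of its $p$-th roots. The teeth share one growth rate, and their frequencies differ by multiples of $2\pi/T$. If the columns are one period apart, the comb collapses onto the multiplier. The second computation is the ensemble Floquet decomposition (EFD), and Quinlan proposes the agreement of the two as a check on measured data.

This raises a converse question. Suppose that Hankel-DMD returns equally spaced eigenvalues with a common growth rate, whose $p$-th powers nearly coincide. Does the system have that multiplier? Need it be periodic at all?

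We answer the question for the standard model of a sustained record, a stable linear system driven by noise. The measurement is one real signal, and three limits are taken in order: long record, fine sampling, large rank. Both answers are no, and the false comb can be described precisely. The contributions are the following.

1. *The comb* (Section 3.2). For every such system in which the noise reaches the output at some finite order $q$, the eigenvalues are neutral and all but $o(r)$ of their frequency gaps approach $2\pi/T$.
2. *Its multiplier* (Section 3.3). The lowest teeth converge to the roots of an equation that depends on the parity of $r$. For $1\ll k\ll(r/\log r)^{1/3}$, the $p$-th power of tooth $k$ tends to $(-1)^{r+q+1}$.
3. *The contrast with EFD* (Section 4.1). For a scalar equation of order $q$, EFD of the same record converges to the true multipliers.

Appendix A contains the formal statements and their proofs.

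## 2. Noise-driven systems and their sampled data

### 2.1. The model

Consider
$$
\dot{\mathbf x}=\mathbf A(t)\mathbf x+\mathbf B(t)\boldsymbol\xi(t),\qquad y=\mathbf C(t)\mathbf x\in\mathbb R,\qquad \nu_k=y(k\Delta t)+\eta_k,\qquad \Delta t=T/p. \tag{2.1}
$$
The coefficients are real, smooth and $T$-periodic. They may be constant, in which case $T$ is any window length the analyst chooses. All multipliers lie strictly inside the unit circle, $\boldsymbol\xi$ is Gaussian white noise, and $\mathbf x$ is the statistically steady solution. The errors $\eta_k$ are independent centered Gaussians, independent of $\boldsymbol\xi$, with a fixed variance $\sigma_\eta^2\ge0$.

Put $\mathbf C_0=\mathbf C$ and $\mathbf C_{l+1}=\dot{\mathbf C}_l+\mathbf C_l\mathbf A$. The *order* $q\ge1$ is the least integer with $\mathbf C_{q-1}\mathbf B\not\equiv0$. We assume that it exists, as it does for constant coefficients unless $y\equiv0$. The basic example is the scalar equation
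$$
y^{(q)}+a_{q-1}(t)y^{(q-1)}+\dots+a_0(t)y=\xi(t), \tag{2.2}
$$
which includes the damped harmonic and Mathieu oscillators ($q=2$).

Columns one sample apart visit every phase of the period. Hankel-DMD therefore sees only the averaged covariance
$$
c(\tau)=\frac1T\int_0^T\mathbb E\,[y(t+|\tau|)\,y(t)]\,dt,
$$
which is the covariance of $y$ with a uniformly random time origin. It is smooth on $[0,\infty)$ and decays exponentially, so it has a spectral density.

The noise gives $c$ a corner. The first $q-1$ derivatives of $y$ exist in mean square, and $(-1)^{q-1}c^{(2q-2)}$ is the covariance of $y^{(q-1)}$. Increments of $y^{(q-1)}$ have variance $\sigma^2|\tau|+o(\tau)$, where $\sigma^2>0$ is the mean of $|\mathbf C_{q-1}\mathbf B|^2$. Scaling the data changes no DMD eigenvalue, so we take $\sigma=1$. Then, as distributions,
$$
(-1)^qc^{(2q)}=\delta_0+c_1,\qquad c_1\text{ even, continuous, and smooth on }[0,\infty). \tag{2.3}
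$$

### 2.2. The two methods

Both methods use the columns $(\nu_k,\dots,\nu_{k+p-1})^\top$. They project onto the $r$ leading left singular vectors of the data matrix, and fit by least squares an $r\times r$ matrix $\widetilde S$ that advances each column to the next. Hankel-DMD increases $k$ by $1$, and EFD increases it by $p$. The *apparent multipliers* of Hankel-DMD are the eigenvalues of $\widetilde S^{\,p}$.

Center the window on $I=[-a,a]$, where $a=T/2$, and let
$$
(Ku)(t)=\int_Ic(t-s)u(s)\,ds .
$$
Denote the eigenvalues of $K$ by $\lambda_1\ge\lambda_2\ge\cdots$. Choose real orthonormal eigenfunctions $\phi_j$, each even or odd. These are the principal components of the window.

## 3. What Hankel-DMD returns

### 3.1. Fine sampling removes the damping

Fix $r$ with $\lambda_r>\lambda_{r+1}$, which holds for every large $r$. Let the record length and then $p$ tend to infinity. Then (Lemma A.1)
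$$
\widetilde S^{\,p}\to e^{TD_r},\qquad D_r=\big(\langle\phi_j,\phi_m'\rangle\big)_{j,m\le r},
$$
and $D_r$ is similar to a real skew-symmetric matrix. Its eigenvalues are $\pm i\omega_{r,k}$, where
$$
0\le\omega_{r,1}\le\dots\le\omega_{r,n},\qquad n=\lfloor r/2\rfloor,
$$
together with zero if $r$ is odd. The apparent multipliers $\hat\mu_{r,k}=e^{i\omega_{r,k}T}$ thus have modulus one, however strong the damping. It remains to locate them.

### 3.2. The frequencies form a comb

The first result concerns the bulk of the spectrum (Theorem A.4).

> *For every $\varepsilon>0$, as $r\to\infty$, all but $o(r)$ of the gaps $\omega_{r,k+1}-\omega_{r,k}$ lie within $\varepsilon$ of $2\pi/T$. All but $o(r)$ of the modes lie within relative distance $\varepsilon$ of a multiple of $e^{i\omega_{r,k}t}$.*

A common growth rate, this spacing, and exponential modes are the three features of a true scalar Floquet comb in [1].

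### 3.3. The comb collapses onto +1 or −1

Raising a tooth to the power $p$ tests its position and not only its distance from its neighbors. The positions are governed by an entire function $E$, determined by the covariance, with $E(\omega)\sim(i\omega)^qe^{i\omega T/2}$ for large real $\omega$ (Theorem A.7).

> *As $r\to\infty$ through ranks of one parity, $\omega_{r,k}$ converges to the $k$-th positive root of $E(\omega)=(-1)^{r+1}E(-\omega)$. Uniformly in $k$,*
> $$\hat\mu_{r,k}=(-1)^{r+q+1}+O\Big(\frac1k+\frac{k^3\log r}{r}\Big).\tag{3.1}$$

For equation (2.2) with constant coefficients and characteristic polynomial $\chi$, the limiting frequencies are exactly the positive roots of
$$
e^{i\omega T}=(-1)^{r+1}\,\frac{\chi(-i\omega)}{\chi(i\omega)}. \tag{3.2}
$$

Take the oscillator $\ddot y+2\gamma\dot y+\omega_0^2y=\xi$ and an even rank. By (3.2), the limiting multiplier of a tooth at frequency $\omega$ differs from $-1$ by exactly $4\gamma\omega/|\chi(i\omega)|$. For light damping, every tooth well outside the resonance peak therefore reports a multiplier near $-1$. This is the signature of a Mathieu oscillator on the edge of its first instability tongue, although no coefficient is modulated.

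### 3.4. Why it happens

A heuristic explains the two signs. The matrix $D_r$ represents $d/dt$ on the window, and that operator needs a boundary condition. A skew-symmetric matrix cannot dissipate, so whatever leaves one end must return at the other. Reflection symmetry allows two such connections, of opposite sign. At odd rank the forced zero eigenvalue selects one of them.

The proof uses more structure. Up to diagonal scalings, the block of $D_r$ that couples even and odd components is a Cauchy matrix. Its inverse turns out to be a compression of the integration operator, conjugated by an explicit diagonal filter (Lemma A.6). That identity is exact at every sufficiently large finite rank.

## 4. Relation to EFD and to other work

### 4.1. The period stride has no phantom comb

Columns one period apart do not overlap, so they are correlated only through the state at their common endpoint. This gives a different outcome (Proposition A.8).

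> *For equation (2.2), with constant or periodic coefficients and with the limits taken in the same order, EFD has at most $q$ nonzero eigenvalues. They converge to the true Floquet multipliers.*

On these data EFD converges to points strictly inside the unit circle, while every apparent multiplier of Hankel-DMD lies on it. The agreement proved in [1] for exact data does not extend to this regime.

### 4.2. Other work

*The limiting matrix.* Kamb et al. [4] identified $\langle\phi_j,\phi_m'\rangle$ as the generator fitted in delay coordinates. The antisymmetric structure of such models is studied there and by Hirsh et al. [5]. Lemma A.1 adapts this to rough, noisy signals, and we claim little novelty for it. The new results are Theorems A.4 and A.7, which determine the spectrum.

*Spurious eigenvalues.* Korda, Putinar and Mezić [6] show that, for a spectral density bounded below, the eigenvalues of untruncated Hankel-DMD equidistribute on the circle as the window grows at a fixed sampling interval. Equidistribution does not determine gaps or $p$-th powers. The mechanism here is also different. For $\dot y+\gamma y=\xi$ without measurement error, the untruncated long-record eigenvalues are $e^{-\gamma\Delta t}$ and zeros, so our comb is created by truncation.

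Harris, Benisty and Talmon [7] analyze the Vandermonde structure of spurious modes, and observe that spurious eigenvalues gather near the circle for long windows. Shinn [8] describes oscillatory principal components of non-oscillatory data, and we borrow the word "phantom" from that paper. We know of no earlier result that locates the individual teeth or their multiplier.

*Truncations that select a boundary condition.* This effect is classical for Jacobi matrices [9], and is studied for a particle in a box in [10]. For $q=1$ and a short window our matrix reduces to the truncated momentum matrix of that particle, whose semiclassical limit is treated in [11].

*Borrowed tools.* The function $E$ plays the role of the de Branges function of a finite window [12]. The filter identity was suggested by the inversion formula for Cauchy matrices [13]. Lemma A.3 uses local form-subordination, as in [14]. Formulas for inverse covariances like that of Lemma A.2 go back to Hájek [15]. Proposition A.8 is a short application of stochastic realization [16].

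## 5. Verification

The results can be checked by hand for the oscillator with a short window, $\gamma T,\ \omega_0T\to0$. The first two principal components then decouple, and carry the physical pair of eigenvalues. The others become the bending modes of a free beam.

Let $z_3=4.7300,\ z_4=7.8532,\dots$ be the positive roots of $\cos z\cosh z=1$. By (A.5), the remaining block of $TD_r$ is similar to the matrix with entries $8z_j^2z_m^2/(z_m^4-z_j^4)$ for $m-j$ odd, and zero otherwise. Its frequencies are as follows.

| Rank $r$ | Phantom frequencies $\omega T/\pi$ | Predicted by (3.2) | Predicted multiplier |
|---|---|---|---|
| 4 | 1.06 | 1 | $-1$ |
| 5 | 2.05 | 2 | $+1$ |
| 6 | 1.02, 3.03 | 1, 3 | $-1$ |
| 7 | 2.02, 4.00 | 2, 4 | $+1$ |
| 8 | 1.01, 3.00, 4.97 | 1, 3, 5 | $-1$ |

The alternation is clear at small rank. It can also set in more slowly. For $q=1$ the corresponding calculation at rank 5 gives $0.89$ and $2.67$, against the limits $1$ and $3$.

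## 6. Recommendations for use

These apply to a sustained scalar record with many more samples per window than retained modes.

1. *Change the rank by one.* A multiplier near $\pm1$ that changes sign should be treated as an artifact.
2. *Change the window.* For a time-invariant system, the phantom spacing follows the window length.
3. *Do not infer marginal stability from Hankel-DMD moduli.* At fixed rank they tend to one per window as the sampling is refined.
4. *Do not reject an EFD multiplier only because Hankel-DMD disagrees.* Section 4.1 gives a class of systems for which they must disagree and EFD is correct.

## 7. Conclusions

A Floquet comb is not by itself evidence of periodic dynamics. In the limit studied here, truncated Hankel-DMD produces one from every system (2.1) of finite order. The window sets its spacing, and the parity of $r+q$ sets its multiplier.

The analysis has three limitations. We have not quantified how large $p$ and the record must be for a given $r$, and the untruncated example of Section 4.2 shows that the order of limits matters. The collapse is proved for a growing range of low teeth, and not across the whole comb. Vector measurements are not treated, so no conclusion follows for the combustor data of [1].

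## Appendix A. Formal statements and proofs

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(I)$. We write $H^l$ for the Sobolev spaces on $I$, and $|f|_*=\|f\|_{C^{q-1}}$. Constants implied by $\lesssim$ depend only on $c$ and $T$ unless stated otherwise. The subscript HS denotes the Hilbert–Schmidt norm.

Let $\theta_j=1/\lambda_j$, and let $P_r$ be the orthogonal projection onto $V_r=\operatorname{span}(\phi_1,\dots,\phi_r)$. Let $K'$ and $K_1$ have the kernels $c'(t-s)$ and $c_1(t-s)$. By (2.3),
$$
(Ku)'=K'u,\qquad (-1)^q(Ku)^{(2q)}=u+K_1u. \tag{A.1}
$$
Since $c'$ is odd, the matrix
$$
G_{jm}=\sqrt{\theta_j\theta_m}\,\langle\phi_j,K'\phi_m\rangle=\sqrt{\theta_j/\theta_m}\,\langle\phi_j,\phi_m'\rangle
$$
is skew-symmetric. Its leading $r\times r$ block $G_r$ is similar to $D_r$.

### A.1. Long records and fine sampling

The first lemma replaces the fitted matrix by $D_r$.

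**Lemma A.1.** *Assume (2.1) and $\lambda_r>\lambda_{r+1}$. Let the record length and then $p$ tend to infinity. Almost surely, in suitable bases, Hankel-DMD satisfies $(\widetilde S-\mathrm{Id})/\Delta t\to D_r$, and hence $\widetilde S^{\,p}\to e^{TD_r}$.*

*Proof.* Successive blocks of $p$ samples form an ergodic stationary Gaussian sequence. The second moments of columns $s$ samples apart therefore converge to
$$
(\Gamma_s)_{ij}=c_p\big((i+s-j)\Delta t\big)+\sigma_\eta^2\delta_{i+s,j}.
$$
Here $c_p$ is $c$ with the integral over a period replaced by its $p$-point Riemann sum, so $c_p\to c$ in $C^1[0,T]$.

Identify $\mathbb R^p$ with step functions on $I$. Then $\Delta t\,\Gamma_0\to K$ in norm. For large $p$, the leading $r$-dimensional eigenspace of $\Gamma_0$ is thus well defined, and it has an orthonormal basis $U$ converging to $\phi_1,\dots,\phi_r$. In the long-record limit,
$$
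(\widetilde S-\mathrm{Id})/\Delta t=U^*(\Gamma_1-\Gamma_0)U\,\big(U^*\Delta t\,\Gamma_0U\big)^{-1}.
$$
The signal part of $\Gamma_1-\Gamma_0$ has a kernel converging boundedly almost everywhere to $c'(t-s)$. The error part is $\sigma_\eta^2$ times a one-cell shift minus the identity, which is bounded and tends strongly to zero. The limit is therefore $(\theta_m\langle\phi_j,K'\phi_m\rangle)=D_r$. ∎

### A.2. The principal components of a window

The next lemma says that the inverse covariance is the energy $\|f^{(q)}\|^2$ plus terms of lower order. Let $\mathcal U$ be the dual of $H^q$. It contains $L^2$ densely, and we write $\langle u,g\rangle$ for the pairing.

**Lemma A.2.** *The operator $K$ extends to an isomorphism $\mathcal U\to H^q$. The forms $(u,v)_K=\langle u,Kv\rangle$ and $[f,g]=\langle K^{-1}f,g\rangle$ are mutually dual, reflection-invariant inner products, equivalent to those of $\mathcal U$ and $H^q$. Moreover,*
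$$
[f,g]=\int_I(f^{(q)}+h_f)\,g^{(q)}+\sum_{l<q}\alpha_l(f)\,g^{(l)}(-a), \tag{A.2}
$$
*where $h_f$ and $\alpha_l(f)$ are linear in $f$, and $\|h_f\|_{W^{1,\infty}}+\sum_l|\alpha_l(f)|\lesssim|f|_*$.*

*Idea of the proof.* After $q$ differentiations, the covariance is the identity plus a smoothing operator.

*Proof.* The map $\mathcal Lf=\big((f^{(l)}(-a))_{l<q},\,f^{(q)}\big)$ is an isomorphism $H^q\to\mathbb R^q\oplus L^2$. Define $Ku(t)=\langle u,c(t-\cdot)\rangle$. Differentiation and (2.3) give $Q:=\mathcal LK\mathcal L^*=\mathrm{Id}+N$, where
$$
N(\alpha,v)=\Big(N_0\alpha+(\langle v,c^{[l]}\rangle)_{l<q},\ \ \sum_{l<q}\alpha_lc^{[l]}+K_1v\Big).
$$
Here $N_0$ is a matrix, and $c^{[l]}(t)=(-1)^lc^{(q+l)}(t+a)$ is smooth on $I$. Thus $N$ is compact.

Let $S$ be the spectral density of $c$. For $u\in L^2$ we have $\langle u,Ku\rangle=\int|\hat u|^2S$. By density and Fatou's lemma, $\langle u,Ku\rangle\ge\int|\hat u|^2S$ for all $u\in\mathcal U$. If $u\ne0$, then $\hat u$ is a nonzero entire function and the integral is positive. Hence $Q$ is positive and injective, and it is invertible by the Fredholm alternative. This proves the statements preceding (A.2), and gives $[f,g]=\langle Q^{-1}\mathcal Lf,\mathcal Lg\rangle$.

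Since $c_1$ is Lipschitz, $N$ maps boundedly into $\mathbb R^q\oplus W^{1,\infty}$. Also $N\mathcal Lf$ has norm $\lesssim|f|_*$ in that space. To see this, integrate by parts once in $\langle f^{(q)},c^{[l]}\rangle$ and in $K_1f^{(q)}$, and use that $c_1'$ has bounded variation. The identity $Q^{-1}=\mathrm{Id}-N+NQ^{-1}N$ now gives (A.2). ∎

In particular, all $\lambda_j$ are positive and the $\phi_j$ are complete. Write $\varrho(f,g)=[f,g]-\langle f^{(q)},g^{(q)}\rangle$. One integration by parts in (A.2) gives
$$
|\varrho(f,g)|\lesssim|f|_*|g|_*,\qquad |[f,g]|\lesssim\|f\|_{H^{q+1}}|g|_*. \tag{A.3}
$$
For fixed smooth $f$ it also gives
$$
[f,g]=\ell(f)\,g^{(q-1)}(a)+\ell_-(f)\,g^{(q-1)}(-a)+O(\|g\|_{H^{q-1}}),\qquad \ell(f)=f^{(q)}(a)+h_f(a). \tag{A.4}
$$
No nontrivial combination of these two endpoint values is bounded on $H^{q-1}$. Hence $\ell$ and $\ell_-$ are uniquely determined, and reflection gives $\ell_-(f)=\pm\ell(f)$ when $f$ is even or odd. We define
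$$
E(\omega)=\ell(e^{i\omega t}).
$$

We shall compare the $\phi_j$ with the orthonormal eigenfunctions $\psi_j$ of the free problem
$$
\langle\psi_j^{(q)},g^{(q)}\rangle=\theta_j^0\langle\psi_j,g\rangle\qquad(g\in H^q).
$$
The first $q$ of these have eigenvalue zero and are taken to be Legendre polynomials. We use the following known asymptotics [17]:
$$
(\theta_j^0)^{1/2q}=\frac\pi T\Big(j-\frac{q+1}2\Big)+O(1/j),\qquad \|\psi_j^{(l)}\|_\infty\lesssim j^l\quad(l<q).
$$
We also use that $\psi_j$ has exactly $j-1$ sign changes [18], and hence parity $(-1)^{j-1}$. Testing with $g=t\psi_j'$, and using the natural boundary condition $\psi_j^{(q)}(\pm a)=0$, gives $\psi_j(a)^2=2q/T$ for $j>q$.

The principal components inherit these properties, and $G$ has Cauchy form.

**Lemma A.3.** *Put $s_j=\theta_j^{1/2q}$ and $b_j=\sqrt{2\theta_j}\,\phi_j(a)$.*

*(a) We have $s_j=\frac\pi T(j-\frac{q+1}2)+O(1/j)$, $\ |\phi_j|_*\lesssim j^{q-1}$, and $\phi_j(a)^2\to2q/T$.*

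*(b) For large $r$, the function $\phi_r$ has parity $(-1)^{r-1}$, and exactly $\lfloor r/2\rfloor$ of $\phi_1,\dots,\phi_r$ are odd.*

*(c) If $\phi_j$ and $\phi_m$ have the same parity, then $G_{jm}=0$. Otherwise*
$$
(\theta_m-\theta_j)\,G_{jm}=b_jb_m,\qquad |G_{jm}|\lesssim\frac{\min(j,m)}{|m-j|}. \tag{A.5}
$$

*Idea of the proof.* The form $\varrho$ moves each large eigenvalue by much less than the distance to its neighbors.

*Proof.* For $0\le\tau\le1$, consider the form $\langle f^{(q)},g^{(q)}\rangle+\tau\varrho(f,g)$. It is a convex combination of two closed nonnegative forms on $H^q$. By min–max, its even and its odd eigenvalues are continuous in $\tau$.

Let $f=\sum f_m\psi_m$ be a normalized eigenfunction with a large eigenvalue $\theta$, and let $\theta_j^0$ be the free eigenvalue nearest to $\theta$. The series converges in $H^q$, and
$$
|\theta-\theta_m^0|\,|f_m|=\tau|\varrho(f,\psi_m)|\lesssim|f|_*m^{q-1}.
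$$
For $m\ne j$ we have $|\theta-\theta_m^0|\gtrsim|m-j|(m+j)^{2q-1}$. Consequently
$$
|f|_*\lesssim\sum_m|f_m|m^{q-1}\lesssim|f_j|j^{q-1}+|f|_*\frac{\log j}{j}.
$$
For large $j$ the last term can be absorbed, so $|f|_*\lesssim|f_j|j^{q-1}$ and $f_j\neq0$. Substituting back gives, uniformly in $\tau$,
$$
|\theta-\theta_j^0|\lesssim j^{2q-2},\qquad \|f-f_j\psi_j\|_\infty\lesssim\frac{\log j}j.
$$
The free eigenvalues are separated by distances of order $j^{2q-1}$. Thus no eigenvalue crosses the midpoint between two large consecutive ones as $\tau$ varies. Counting even and odd eigenvalues below each midpoint proves (a) and (b).

For (c), the first statement follows from symmetry. Integration by parts gives
$$
K'\phi_m=K\phi_m'-c(t-a)\phi_m(a)+c(t+a)\phi_m(-a).
$$
Pairing with $\phi_j$ of the opposite parity gives $(\lambda_j-\lambda_m)\langle\phi_j,\phi_m'\rangle=2\lambda_j\phi_j(a)\phi_m(a)$. This is the identity in (A.5), and the bound follows from (a). ∎

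From now on $r$ is large, and signs are chosen so that $\phi_j(a)\ge0$.

### A.3. The comb

Choose orthogonal eigenvectors $z^k$ of $G_r$ for the eigenvalues $i\omega_{r,k}$. The corresponding DMD modes are $f_k=\sum_jz^k_j\sqrt{\lambda_j}\,\phi_j$, scaled so that $\|f_k\|=1$. They satisfy
$$
P_rf_k'=i\omega_{r,k}f_k,\qquad\langle K^{-1}f_k,f_{k'}\rangle=0\quad(k\ne k').
$$
Let $\zeta_\omega=T^{-1/2}e^{i\omega t}$, and let $d_k$ be the $L^2$ distance from $f_k$ to $\mathbb C\zeta_{\omega_{r,k}}$. Put $\Delta_k=T(\omega_{r,k+1}-\omega_{r,k})$. The theorem says that almost all modes and gaps look like those of a Floquet comb.

**Theorem A.4 (phantom comb).** *Assume (2.1) with finite order $q$, and fix $\varepsilon>0$. As $r\to\infty$, the inequalities $d_k<\varepsilon$ and $|\Delta_k-2\pi|<\varepsilon$ hold for all but $o(r)$ indices $k<n$.*

*Idea of the proof.* Most modes are nearly exponentials and nearly orthogonal, so few gaps are much below $2\pi$. The mean gap is $2\pi$, so few are much above it.

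*Proof.* Fix $0<\delta<1/2$. Constants may depend on $\delta$. By (A.1) and interpolation inequalities, every $f\in V_R$ satisfies
$$
\|f^{(l)}\|\lesssim R^l\|f\|\quad(l\le2q),\qquad\|f^{(l)}\|_\infty\lesssim R^{l+1/2}\|f\|\quad(l<2q). \tag{A.6}
$$
Also $\|(1-P_R)F\|^2\le\lambda_{R+1}[F,F]$. Interpolating between $L^2$ and $H^q$ gives
$$
\|(1-P_R)F\|\lesssim R^{-1}\|F\|_{H^1}. \tag{A.7}
$$

*Step 1: a tail estimate.* Let $0\le\omega\le(1-\delta)\pi r/T$, let $v\in H_0^1$, and put $h=v'-i\omega v$. We claim that
$$
\|(1-P_r)v\|\lesssim\|h\|/r. \tag{A.8}
$$
For $R\ge r$, put $g=(P_{2R}-P_R)v$, and solve $(K^{-1}-\omega^{2q})f=g$ within the range of $P_{2R}-P_R$. Then $\|f\|\lesssim R^{-2q}\|g\|$ and $\|K^{-1}f\|\lesssim\|g\|$.

Factor $(-1)^q\partial^{2q}-\omega^{2q}=(\partial-i\omega)\Pi$, where $\Pi$ is homogeneous of degree $2q-1$ in $\partial$ and $\omega$. By (A.1) and one integration by parts,
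$$
\|g\|^2=\langle v,(K^{-1}-\omega^{2q})f\rangle=-\langle h,\Pi f\rangle-\langle(1-P_R)K_1v,K^{-1}f\rangle.
$$
We have $\|K_1v\|_{H^1}\lesssim\|v\|\lesssim\|h\|$. Hence (A.6) and (A.7) give $\|g\|\lesssim\|h\|/R$. Summing the squares over $R=r,2r,4r,\dots$ proves (A.8).

*Step 2: the modes.* Let $g_k=f_k'-i\omega_{r,k}f_k=(1-P_r)f_k'$, and suppose that $\omega=\omega_{r,k}$ lies in the range of Step 1. If $h\perp\zeta_\omega$, then $v(t)=\int_{-a}^te^{i\omega(t-s)}h(s)\,ds$ belongs to $H_0^1$. Therefore
$$
|\langle f_k,h\rangle|=|\langle g_k,(1-P_r)v\rangle|\lesssim\|g_k\|\|h\|/r,
$$
so that $d_k\lesssim\|g_k\|/r$.

Let $G^>=(G_{mj})_{m>r\ge j}$. The entries of $G^>z^k$ are $\sqrt{\theta_m}\langle g_k,\phi_m\rangle$, and $|z^k|^2\le\theta_r$. Hence $\|g_k\|\le|G^>z^k|/|z^k|$. By orthogonality of the $z^k$ and (A.5),
$$
\sum_{\omega_{r,k}\le(1-\delta)\pi r/T}d_k^2\ \lesssim\ r^{-2}\|G^>\|_{\rm HS}^2\ \lesssim\sum_{j\le r<m}\frac1{(m-j)^2}\ \lesssim\ \log r. \tag{A.9}
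$$

*Step 3: few gaps are short.* Call $[\delta\pi r/T,\,(1-\delta)\pi r/T]$ the band. Take $\omega$ in the band and $f\in V_r$. Apply (A.1) and integrate by parts $2q$ times. By (A.6) and $\|K_1\zeta_\omega\|\lesssim1/\omega$,
$$
\langle K^{-1}f,\zeta_\omega\rangle=\omega^{2q}\langle f,\zeta_\omega\rangle+O(r^{2q-1/2})\|f\|.
$$
Let $\mathcal B$ be the set of $k$ for which $\omega_{r,k}$ and $\omega_{r,k+1}$ both lie in the band. For $k\in\mathcal B$, start from $\langle K^{-1}f_{k+1},f_k\rangle=0$. Replace $f_k$ by its exponential approximation, apply the last display, and then replace $f_{k+1}$ in the same way. This gives
$$
\Big|\frac{\sin(\Delta_k/2)}{\Delta_k/2}\Big|=|\langle\zeta_{\omega_{r,k+1}},\zeta_{\omega_{r,k}}\rangle|\lesssim d_k+d_{k+1}+r^{-1/2}.
$$
For each $\varepsilon'>0$, (A.9) now shows that only $O_{\varepsilon'}(\log r)$ indices in $\mathcal B$ have $\Delta_k\le2\pi-\varepsilon'$. Thus $\sum_{k\in\mathcal B}(2\pi-\Delta_k)_+=o(r)$.

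*Step 4: the density of frequencies.* Let $\Lambda=\operatorname{diag}(\pi j/T)_{j\le r}$. Let $H$ be the $r\times r$ matrix with entries $2/(\pi(m-j))$ for odd $m-j$, and zero otherwise.

By Lemma A.3, $G_{jm}-(\Lambda H)_{jm}=o(j)$ as $j\to\infty$ with $m-j$ fixed. The difference is always $O(r/|m-j|)$. Hence $\|G_r-\Lambda H\|_{\rm HS}^2=o(r^3)$.

The matrix $H$ is a section of the Toeplitz operator with symbol $\pm i\operatorname{sgn}$, so it is a contraction. Also $\|H\|_{\rm HS}^2=r-O(\log r)$. By polar decomposition, some orthogonal matrix $\widehat H$ satisfies $\|H-\widehat H\|_{\rm HS}^2=O(\log r)$.

Mirsky's inequality [19] bounds the $\ell^2$ distance between the ordered singular values of two matrices by their Hilbert–Schmidt distance. Applied to $G_r$ and $\Lambda\widehat H$, it gives
$$
\sum_{k\le n}(\omega_{r,k}-2\pi k/T)^2=o(r^3).
$$
In particular, $|\mathcal B|=(1-2\delta)r/2+o(r)$.

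*Step 5: conclusion.* The gaps indexed by $\mathcal B$ sum to at most $(1-2\delta)\pi r$. By Step 4, $\sum_{\mathcal B}(\Delta_k-2\pi)\le o(r)$. Together with Step 3, this gives $\sum_{\mathcal B}|\Delta_k-2\pi|=o(r)$. Only $\delta r+o(r)$ indices lie outside $\mathcal B$. Use (A.9) and let $\delta\to0$. ∎

### A.4. The phantom multiplier

The functions $e_j=\sqrt{\theta_j}\,\phi_j$ form an orthonormal basis of $(\mathcal U,\|\cdot\|_K)$. We write $u_j=\sqrt{\lambda_j}\langle u,\phi_j\rangle$ for the coordinates, and let $G_r$ act on $V_r$ in these coordinates.

Fix the parity of $r$. Let $\mathcal P$ be the set of indices $j$ for which $\phi_j$ has the parity of $\phi_r$, and let $\mathcal Q$ be its complement. We use the same letters for the corresponding subspaces of $\mathcal U$.

For $g\in H^{q-1}$, let $F_g$ be the primitive of $g$ with $[F_g,1]=0$. Define the integration operator $J$ on $\mathcal U$ by
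$$
\langle Ju,g\rangle=-\langle u,F_g\rangle.
$$
It reverses parity, annihilates $\kappa=K^{-1}1$, and satisfies $KJ^*\Phi=-F_{K\Phi}$. If $u\in L^2$ has mean zero, then $Ju=\int_{-a}^tu\in H_0^1$. Integration by parts and density give
$$
(KJu)'=Ku\qquad\text{whenever }\langle u,1\rangle=0. \tag{A.10}
$$

The singular values of $J$ will supply the limiting frequencies.

**Lemma A.5.** *(a) We have $\|Je_j\|_K+\|J^*e_j\|_K\lesssim1/j$.*

*(b) The nonzero singular values of $J|_{\mathcal P}$ are simple. Their reciprocals $\Omega_1<\Omega_2<\cdots$ are the positive roots of $E(\omega)=(-1)^{r+1}E(-\omega)$.*

*(c) We have $\Omega_kT=2\pi k+O(1)$ and $e^{i\Omega_kT}=(-1)^{r+q+1}+O(1/k)$.*

*(d) For (2.2) with constant coefficients, $E(\omega)=\chi(i\omega)e^{i\omega a}$.*

*Proof.* (a) By (A.3) and Lemma A.3,
$$
|\langle Je_j,g\rangle|=\sqrt{\lambda_j}\,|[F_g,\phi_j]|\lesssim j^{-1}\|g\|_{H^q}.
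$$
Similarly,
$$
\|J^*e_j\|_K\lesssim\sqrt{\lambda_j}\,\|F_{\phi_j}\|_{H^q}\lesssim\sqrt{\lambda_j}\,\|\phi_j\|_{H^{q-1}}\lesssim1/j.
$$

(b) The range of $J$ consists of the functionals $\Phi$ that are bounded in the $H^{q-1}$ norm. One inclusion follows from the definition. For the other, take $\langle u,F\rangle=-\langle\Phi,F'\rangle$, so that $Ju=\Phi$ and $\langle u,1\rangle=0$. By (A.4), a smooth even or odd $f$ therefore has $K^{-1}f\in\operatorname{ran}J$ exactly when $\ell(f)=0$.

Suppose that $\omega^2JJ^*\Phi=\Phi\ne0$ with $\Phi\in\mathcal Q$, and let $f=K\Phi$. Since $J^*\Phi\perp\kappa$, (A.10) applies and gives $f'=-\omega^2F_f$. Hence $f''=-\omega^2f$. Up to a factor, $f=\cos\omega t$ if $r$ is even and $f=\sin\omega t$ if $r$ is odd. Moreover $\ell(f)=0$, which is the stated equation.

Conversely, let $f$ be this cosine or sine, and suppose that $\ell(f)=0$. Write $\Phi=K^{-1}f=Ju$ with $\langle u,1\rangle=0$. Then $Ku=f'$ and $[f',1]=0$, so $F_f=-f'/\omega^2$. It follows that $J^*\Phi=u/\omega^2$ and $JJ^*\Phi=\Phi/\omega^2$.

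(c) By (A.4), $E$ is entire. For large $\omega$ with $|\operatorname{Im}\omega|\le1$,
$$
E(\omega)+(-1)^rE(-\omega)=(i\omega)^q\big(e^{i\omega a}+(-1)^{r+q}e^{-i\omega a}+O(1/\omega)\big).
$$
By Rouché's theorem, there is exactly one root within $O(1/\omega)$ of each large solution of $e^{i\omega T}=(-1)^{r+q+1}$, and there are no other large real roots. Each of these roots is real, by conjugation symmetry.

(d) In the proof of Lemma A.2, replace the component $f^{(q)}$ of $\mathcal Lf$ by $\chi(\partial)f$. The initial state is independent of the later forcing, so $Q$ becomes $\Sigma\oplus\mathrm{Id}$, where $\Sigma$ is the state covariance. Thus $[f,g]$ equals $\langle\chi(\partial)f,\chi(\partial)g\rangle$ plus terms at $-a$. The coefficient of $g^{(q-1)}(a)$ in (A.4) is then $\chi(\partial)f(a)$. ∎

The next lemma is the central step. It shows that the truncated derivative inverts integration exactly, once both sides are filtered. Define
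$$
w(z)=\prod_{i\ge1}\frac{1-z/\theta_{r+2i-1}}{1-z/\theta_{r+2i}}.
$$
Let $W$ be the diagonal operator with entries $w_j=w(\theta_j)$ for $j\le r$, and $w_j=0$ for $j>r$. Put
$$
Z_r=\{u\in V_r\cap\mathcal P:\ \langle u,1\rangle=0\}.
$$

**Lemma A.6 (truncation as a filter).** *For large $r$,*
$$
G_rWJu=Wu\qquad(u\in Z_r). \tag{A.11}
$$
*For $j\le r$ we have $0<w_j\le1$ and*
$$
1-w_j^2\lesssim\frac{j^2}{r^2},\qquad w_j^{-2}-1\lesssim\frac{j^2}{r(r+1-j)}. \tag{A.12}
$$

*Idea of the proof.* The zeros of $w$ delete the coordinates of $Ju$ beyond the cutoff. Its poles sit at the coordinates of $u$ beyond the cutoff, and these vanish.

*Proof.* Fix $r$ and $u\in Z_r$. In the proof of (A.11), constants may depend on both. The function $\Phi=Ju$ lies in $H^{q+1}$, so (A.3) gives
$$
\Phi_j=\lambda_j^{3/2}[\Phi,\phi_j]=O(j^{-2q-1}).
$$
Pairing (A.10) with $e_m$ gives $\sum_{j\in\mathcal Q}G_{mj}\Phi_j=u_m$ for $m\in\mathcal P$. When $m>r$ we have $u_m=0$ and $b_m\ne0$. Hence (A.5) gives
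$$
\sum_{j\in\mathcal Q}\frac{b_j\Phi_j}{\theta_j-\theta_m}=0,\qquad m=r+2,r+4,\dots. \tag{A.13}
$$

Let $w^M$ be the product of the first $M$ factors of $w$, and fix $k\in\mathcal P$ with $k\le r$. By partial fractions, there are constants $t_i$ such that
$$
w^M(z)-w^M(\theta_k)=(z-\theta_k)\sum_{i=1}^M\frac{t_i}{z-\theta_{r+2i}}.
$$
Set $z=\theta_j$, multiply by $G_{kj}\Phi_j$, and sum over $j\in\mathcal Q$. The right side vanishes by (A.5) and (A.13). Therefore
$$
\sum_{j\in\mathcal Q}G_{kj}\,w^M(\theta_j)\,\Phi_j=w^M(\theta_k)\,u_k. \tag{A.14}
$$

The terms with $r<j<r+2M$ are zero. For $j>r+2M$, monotonicity of the $\theta_i$ and telescoping give
$$
0<w^M(\theta_j)\le\frac{\theta_{r+2M}}{\theta_{r+1}}\cdot\frac{\theta_j}{\theta_j-\theta_{r+2M}}\lesssim\frac{j^{2q+1}}{j-r-2M}.
$$
Also $G_{kj}=O(j^{-q})$ by the identity in (A.5). These terms therefore contribute $O\big(\sum_{j>r+2M}j^{-q}/(j-r-2M)\big)$, which tends to zero as $M\to\infty$. Passing to the limit in (A.14) proves (A.11).

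For (A.12), let $\tilde w$ be the product defined with $r+1$ in place of $r$. For $j\le r$, both $w_j$ and $\tilde w(\theta_j)$ lie in $(0,1]$, and
$$
w_j\,\tilde w(\theta_j)=1-\theta_j/\theta_{r+1}.
$$
Hence $1-w_j\le\theta_j/\theta_{r+1}\lesssim j^2/r^2$, which gives the first bound.

Now put $L(s)=-\log(1-(s_j/s)^{2q})$ for $s>s_j$. Then
$$
\log\frac{\tilde w(\theta_j)}{w_j}=\sum_{i\ge1}\big[L(s_{r+2i-1})-2L(s_{r+2i})+L(s_{r+2i+1})\big].
$$
We have $|L'(s)|\lesssim(s-s_j)^{-1}$ and $|L''(s)|\lesssim(s-s_j)^{-2}$. The $s_m$ are equally spaced up to $O(1/m)$, so the $i$-th term is $O(i^{-2})$, uniformly in $j\le r$. It follows that
$$
w_j^2\gtrsim1-\theta_j/\theta_{r+1}\gtrsim(r+1-j)/r.
$$
Dividing the first bound by this gives the second. ∎

The filter is close to the identity except near the cutoff, where $J$ is small. This locates the teeth.

**Theorem A.7 (phantom multiplier).** *Assume (2.1) with finite order $q$, and let $\Omega_k$ be the roots in Lemma A.5 for the parity of $r$. For large $r$, all $\omega_{r,k}$ are positive and*
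$$
\sum_{k=1}^n\big|\omega_{r,k}^{-2}-\Omega_k^{-2}\big|\lesssim\frac{\log r}r. \tag{A.15}
$$
*Consequently $\omega_{r,k}\to\Omega_k$ along each parity, and (3.1) holds uniformly for $1\le k\le n$. For (2.2) with constant coefficients, the $\Omega_k$ are the positive roots of (3.2).*

*Idea of the proof.* Both sequences dominate a third, term by term, and all three have nearly the same sum.

*Proof.* By Lemma A.3(b), $V_r\cap\mathcal Q$ has dimension $n$. So does $Z_r$. For even $r$ its constraint is automatic, and for odd $r$ the constraint removes one dimension, because $P_r\kappa\to\kappa\ne0$.

By (A.11), $WJ:Z_r\to V_r\cap\mathcal Q$ is injective and hence bijective. The $\omega_{r,k}$ are the singular values of $G_r$ on $V_r\cap\mathcal Q$. They are therefore positive, and the numbers $\omega_{r,k}^{-2}$ are the min–max values, in decreasing order, of
$$
\|WJu\|_K^2\big/\|Wu\|_K^2\qquad\text{on }Z_r.
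$$
Let $\tau_1\ge\dots\ge\tau_n$ be the min–max values of $\|WJu\|_K^2/\|u\|_K^2$ on $Z_r$. Since $W$ is a contraction,
$$
\tau_k\le\omega_{r,k}^{-2},\qquad\tau_k\le\Omega_k^{-2}. \tag{A.16}
$$

Put $\mathcal T=\sum_{k\ge1}\Omega_k^{-2}=\sum_{m\in\mathcal P}\|Je_m\|_K^2$. By Lemma A.5(a) and (A.12),
$$
\sum_k\omega_{r,k}^{-2}=\big\|WJW^{-1}|_{WZ_r}\big\|_{\rm HS}^2\le\sum_{m\in\mathcal P,\,m\le r}\frac{\|Je_m\|_K^2}{w_m^2}\le\mathcal T+O\Big(\frac{\log r}r\Big).
$$

In the other direction,
$$
\sum_k\tau_k\ge\mathcal T-\big\|J|_{\mathcal P\ominus Z_r}\big\|_{\rm HS}^2-\sum_{j\ge1}(1-w_j^2)\|J^*e_j\|_K^2.
$$
The last sum is $O(1/r)$, by the same two estimates. The space $\mathcal P\ominus Z_r$ has an orthonormal basis consisting of the $e_m$ with $m\in\mathcal P$ and $m>r$, together with $P_r\kappa/\|P_r\kappa\|_K$ when $r$ is odd. The $e_m$ contribute $O(1/r)$. So does the remaining vector, because $JP_r\kappa=-J(1-P_r)\kappa$ and $\|J(1-P_r)\|_{\rm HS}^2=O(1/r)$.

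Thus $\sum_k\tau_k\ge\mathcal T-O(1/r)$. By (A.16), the left side of (A.15) is at most $\sum_{k\le n}(\omega_{r,k}^{-2}+\Omega_k^{-2}-2\tau_k)$, and (A.15) follows.

If $k^2r^{-1}\log r$ is below a small constant, then (A.15) and $\Omega_k\asymp k$ give $|\omega_{r,k}-\Omega_k|\lesssim k^3r^{-1}\log r$. Lemma A.5(c) then gives (3.1). For the remaining $k$, (3.1) is trivial because $|\hat\mu_{r,k}|=1$. Finally, (3.2) follows from Lemma A.5(b) and (d). ∎

### A.5. EFD

EFD keeps the phase of the window fixed. In this subsection $(\lambda_j,\phi_j)$ therefore denote the eigenpairs, with $\lambda_j>0$, of the unaveraged covariance $\mathbb E[y(t)y(s)]$ on $[0,T]$. The proposition says that the fitted matrix factors through the state.

**Proposition A.8.** *Assume (2.1) in the special form (2.2), with monodromy matrix $\mathbf M$, and let $\lambda_r>\lambda_{r+1}$. Let the record length and then $p$ tend to infinity. The limiting EFD matrix has the same nonzero eigenvalues as a $q\times q$ matrix $\mathbf M_r$, and $\mathbf M_r\to\mathbf M$ as $r\to\infty$ through such ranks.*

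*Proof.* Let
$$
Y_j=\lambda_j^{-1/2}\int_0^T\phi_j(t)y(t)\,dt,
$$
and define $Y_j^+$ in the same way from $y(t+T)$. The $Y_j$ form an orthonormal basis of the closed linear span of $y(t)$, $0\le t\le T$.

Successive EFD columns share no samples, so measurement errors do not enter their cross-covariance. As in Lemma A.1, the two covariance matrices, multiplied by $\Delta t$, converge in norm to integral operators. The limiting EFD matrix is therefore similar to $(\mathbb E[Y_j^+Y_m])_{j,m\le r}$.

Take $\mathbf x=(y,\dots,y^{(q-1)})^\top$ as the state. Its covariance $\Sigma$ at time zero is invertible, because the companion form is controllable. The Markov property and periodicity give
$$
\mathbb E\big[Y_j^+\mid\mathbf x(t),\,t\le T\big]=\mathbf a_j\mathbf x(T),\qquad\mathbf a_j=\mathbb E[Y_j\mathbf x(0)^\top]\,\Sigma^{-1}.
$$
Hence $\mathbb E[Y_j^+Y_m]=\mathbf a_j\,\mathbb E[\mathbf x(T)Y_m]$. Reversing the two factors preserves the nonzero eigenvalues and gives
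$$
\mathbf M_r=\sum_{m\le r}\mathbb E[\mathbf x(T)Y_m]\,\mathbb E[Y_m\mathbf x(0)^\top]\,\Sigma^{-1}.
$$
The components of $\mathbf x(0)$ and $\mathbf x(T)$ are one-sided mean-square derivatives of $y$, so they lie in the closed span of the $Y_m$. Parseval's identity gives $\mathbf M_r\to\mathbb E[\mathbf x(T)\mathbf x(0)^\top]\Sigma^{-1}=\mathbf M$. ∎
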